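# The Price of Dimension in the Stochastic Continuum-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $d$-dimensional continuum-armed bandits under the two conditions of Auer, Ortner and Szepesvári. The mean payoff falls off from an interior maximum no faster than the Euclidean distance to the power $\alpha$, and the near-optimal sets have small volume. Neither concavity nor continuity away from the maximum is assumed. Existing regret bounds for such problems have constants that are exponential in $d$. Suppose that every near-optimal set has at most $K$ times the volume of the ball which the first condition places inside it. We show that the minimax regret over $T$ trials is $d\sqrt{KT}$ for $\alpha=2$, and $\sqrt{KT}$ for $\alpha\ge6$. Both statements hold up to factors polylogarithmic in $dK$, once $K$ exceeds a constant and $T$ exceeds a polynomial in $d$ and $K$. For the remaining $\alpha$ our bounds differ by a further factor of at most $\sqrt d$. The results extend to all margin exponents, for large $T$ and up to powers of $\ln T$. The algorithm needs to know the parameters of the class and is not computationally efficient.

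## 1 Introduction

A continuum-armed bandit problem is given by a known bounded Borel set $\mathcal X\subset\mathbb R^d$ and unknown distributions $P(\cdot|x)$, $x\in\mathcal X$. At time $t$ the learner selects $X_t\in\mathcal X$ and observes a fresh sample $Y_t$ from $P(\cdot|X_t)$. The mean payoff $b:\mathcal X\to[0,1]$ is measurable, and the noise $Y_t-b(X_t)$ is 1-sub-Gaussian. With $b^*\triangleq\sup b$ and the gap $\Delta(x)\triangleq b^*-b(x)$, the expected regret is

$$\mathbb E[R_T]=\mathbb E\sum_{t=1}^T\Delta(X_t).$$

For $d=1$, Auer, Ortner and Szepesvári [1] refined the bounds of Kleinberg [2] using two conditions. The first is $\Delta(x)\le L|x-x^*|^\alpha$ at a maximum $x^*$. The second is that the $\varepsilon$-optimal points have measure $O(\varepsilon^\beta)$. They obtained regret $\tilde O(\sqrt T)$ at non-degenerate maxima, and for $\beta\le1$ their exponent of $T$ is optimal. They left higher dimensions open, pointing out that the worst-case regret is exponential in $d$.

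The exponent of $T$ is now well understood in every dimension. It follows, under related conditions, from the zooming algorithm [3], from HOO [4], and from the work of Locatelli and Carpentier [5]. Potfer and Perchet [6] recently gave bounds in terms of integrals over the level sets of $b$. All these methods cover a near-optimal region by cells that are smaller by a constant factor. Their constants are therefore exponential in $d$, even for a single round peak.

Bounds polynomial in $d$ are known under concavity. Shamir [7] showed that the regret is of order $d\sqrt T$ for smooth, strongly concave payoffs. Belloni et al. [8] and Mangoubi and Vishnoi [9] optimize, in polynomial time, functions that are pointwise close to a concave one. The conditions of [1] also admit many separate peaks and level sets of arbitrary shape.

In this paper we determine how far the exponential constants can be reduced. The first condition of [1] places a ball inside each near-optimal set, and the second bounds the volume of that set. We show that the ratio $K$ of the two volumes is the only source of exponential difficulty. When the same bound $K$ applies at all levels, we obtain the following, up to factors polylogarithmic in $dK$, for $K$ above a constant and $T$ above a polynomial in $d$ and $K$.

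| Smoothness | Lower bound | Upper bound |
|---|---|---|
| $\alpha<2$ | $d\sqrt{KT}$ | $d^{3/2-\alpha/4}\sqrt{KT}$ |
| $\alpha=2$ | $d\sqrt{KT}$ | $d\sqrt{KT}$ |
| $2<\alpha<6$ | $\max\{1,d^{2-\alpha/2}\}\sqrt{KT}$ | $d^{3/2-\alpha/4}\sqrt{KT}$ |
| $\alpha\ge6$ | $\sqrt{KT}$ | $\sqrt{KT}$ |

Thus, at a quadratic maximum, a class of discontinuous and multimodal functions has the same polynomial dependence on $d$ as the concave quadratics. This dependence multiplies the cost $\sqrt{KT}$ of choosing among $K$ peaks. At a sufficiently flat maximum it disappears.

The algorithm eliminates candidate locations of $x^*$ by an upper envelope, as in Piyavskii's method [10]. The difficulty is to decide where to sample. We maintain one distribution that overlaps the Gaussian around every remaining candidate. The main lemma shows that this overlap can be restored after the Gaussians are narrowed, with constants that do not depend on $d$.

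## 2 Problem Setup and Algorithm

We write $|\cdot|$ for the Euclidean norm, $B(x,s)$ for a closed ball, and $v\triangleq\operatorname{vol}B(0,1)$. Actions are rescaled so that $L=1$.

**Assumption 1.** *There is a point $x^*$ with $B(x^*,1)\subset\mathcal X$ such that $\Delta(x)\le|x-x^*|^\alpha$ for all $x\in\mathcal X$.*

**Assumption 2.** *For all $\varepsilon\in(0,1]$,* $\ \operatorname{vol}\{x\in\mathcal X:\Delta(x)\le\varepsilon\}\le Kv\,\varepsilon^\beta$.

Here $\alpha,\beta>0$ and $K$ are known. Some condition keeping $x^*$ off the boundary is needed for volume to be informative: $2^d$ peaks at the corners of a cube together have the volume of one ball.

The assumptions imply $K\ge1$, $\operatorname{vol}\mathcal X\le Kv$, and

$$z\triangleq d/\alpha-\beta\ge0 .$$

The $\varepsilon$-optimal set has at most $K\varepsilon^{-z}$ times the volume of $B(x^*,\varepsilon^{1/\alpha})$. The table above is the case $z=0$. By the minimax regret we mean that of the worst action set $\mathcal X$.

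For small $K$ the two assumptions restrict $\mathcal X$ considerably. We therefore also treat a local version, which allows any bounded action set.

**Assumption 3.** *There is an interior point $x^*$ of $\mathcal X$ such that $\Delta(x)\le|x-x^*|^\alpha$ in a neighborhood of $x^*$. The inequality of Assumption 2 holds with $\beta=d/\alpha$ for all sufficiently small $\varepsilon$.*

**Covering.** The algorithm has one free parameter, a target accuracy $\varepsilon\in(0,d^{-\alpha/2}]$. Set

$$N\triangleq K(d^{\alpha/2}\varepsilon)^{-z},\quad \Lambda\triangleq\ln(3dN),\quad \rho\triangleq20\sqrt\Lambda,\quad \delta\triangleq\frac1{100\rho},\quad \gamma\triangleq\frac1{100\rho^2},\quad Q\triangleq\frac{100N}{\delta}.$$

Then $N\ge K$ and $\Lambda\geq 1$. Since $\rho^2/8=50\Lambda$,

$$7Q\,e^{-\rho^2/8}\le\delta. \tag{1}$$

At a given scale $\sigma$, let $P_c$ be the normal distribution with mean $c$ and covariance $\sigma^2I$, and let $p_c$ be its density. A positive probability density $q$ on $\mathbb R^d$ *covers* a finite set $V$ at scale $\sigma$ if

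$$P_c\{x:Qq(x)\ge p_c(x)\}\ge\tfrac12\qquad\text{for all }c\in V.$$

**Scales.** Let $\theta_j\triangleq(1+\gamma)^j$ and $\sigma_j\triangleq2\theta_j\varepsilon^{1/\alpha}/\delta$. Let $J$ be the least positive integer with $\sigma_J\ge1$. Define

$$s_j^-\triangleq\tfrac12\delta\sigma_j\sqrt d,\qquad s_j^+\triangleq\sigma_j\sqrt{d/\delta},\qquad G_j\triangleq(s_j^+)^\alpha,\qquad \eta_j\triangleq\frac{\min\{1,\alpha\}\,\delta\,(s_j^-)^\alpha}{16d},$$

$$\pi_j\triangleq d^{-\alpha/2}\theta_j^{-\alpha-1},\qquad m_j\triangleq\Big\lceil C_0\frac Q\delta\Big(d\ln\frac Q\delta+\ln\frac2{\pi_j}\Big)\Big\rceil,\qquad \lambda_j\triangleq\ln\frac{4(m_j+1)}{\pi_j},$$

where $C_0$ is a sufficiently large absolute constant. Round $j$ will evaluate $m_j$ points to precision $\eta_j$, abandon those with gap much above $G_j$, and fail with probability at most $\pi_j$.

**Candidates.** Let $\Gamma$ be a finite subset of $\{c:B(c,1)\subset\mathcal X\}$ that is a fine net of this set, and let $c^*$ be a point of $\Gamma$ nearest to $x^*$. Since $\min\{1,t^\alpha\}$ is uniformly continuous, the mesh can be chosen, independently of $b$, so that

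$$\Delta(x)\le|x-c^*|^\alpha+\eta_0\qquad\text{for all }x\in\mathcal X. \tag{2}$$

The size of $\Gamma$ will not enter the bounds.

---

**Parameter:** $\varepsilon$.

**Initialization:** Set $V_J=\Gamma$. Take any point of $\mathcal X$ as the *leader*.

**For** $j=J,J-1,\dots,1$:

- Draw $m_j$ independent points from a density $q_j$ that covers $V_j$ at scale $\sigma_j$. List those that lie in $\mathcal X$, together with the leader.
- Apply Race$(G_j,\eta_j,\lambda_j)$ to the list. This gives values $\bar b(x)$ and a new leader.
- For $c\in V_j$ let $U(c)=\min\{\bar b(x)+|x-c|^\alpha : x\text{ listed},\ |x-c|\le s_j^+\}$, with $\min\emptyset=\infty$.
- Let $V_{j-1}$ be the largest set of the form $\{c\in V_j:U(c)\ge h\}$ that can be covered at scale $\sigma_{j-1}$, or $\emptyset$ if there is none.

**Finally:** Run the finite-armed algorithm MOSS, with horizon $T$, on the leader and a smallest subset of $V_0$ that is a $\rho\sigma_0$-net of $V_0$.

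**Race$(G,\eta,\lambda)$:** Put $A=\lambda/\eta$. All listed points start active. For $t=1,\dots,\lceil\lambda/\eta^2\rceil$:

- Play each active $x$ once. Let $\hat b_t(x)$ be its average payoff, and set $\bar b(x)=\hat b_t(x)+A/t$.
- Let $\ell_t$ be the largest value $\hat b_s(x)-A/s$ seen so far in this race.
- Deactivate each $x$ with $\bar b(x)<\ell_t-2G$.

The new leader is a point that attained the final value of $\ell_t$.

**Fig. 1.** The Gaussian elimination-by-covering algorithm (GEC). It is stopped after $T$ trials.

---

Section 3 bounds the regret of GEC in terms of $\varepsilon$. Section 4 chooses $\varepsilon$ and treats Assumption 3. Section 5 proves the lower bound.

## 3 Bounds on the Expected Regret

### 3.1 Covering at a Finer Scale

The two lemmas in this subsection involve no bandit problem. The first is a packing argument of the kind used in list-decodable mean estimation [11].

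**Lemma 1.** *Let $V$ be finite and let $w\ge0$ satisfy $\int w\le Q$. If, at scale $\sigma$, $P_c\{w\ge p_c\}\ge1/3$ for all $c\in V$, then $V$ contains a $\rho\sigma$-net of itself with at most $6Q$ points.*

*Proof.* Otherwise $V$ contains $n=\lfloor6Q\rfloor+1\le7Q$ points at mutual distance greater than $\rho\sigma$. Consider their Voronoi cells. By (1), the cell of $c$ has $P_c$-probability at least $1-ne^{-\rho^2/8}\ge1-\delta$. The integral of $w$ over this cell is therefore at least $1/3-\delta\ge1/6$. Summing over the cells gives $\int w\ge n/6>Q$, a contradiction. □

**Lemma 2.** *Let $V$ be finite and let $w\ge0$ satisfy $\int w\le6N$. If, at scale $\sigma$, $P_c\{w\ge p_c\}\ge\frac12-3\delta$ for all $c\in V$, then $V$ can be covered at scale $\sigma/(1+\gamma)$.*

We first replace the arbitrary function $w$ by a Gaussian mixture. This uses the change of measure from information-spectrum converses [12] and Nash's fixed-point map. Isoperimetry then recovers the lost probability, in the spirit of the blowing-up lemma [13]. Keeping only nearby mixture components makes this step independent of $d$.

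*Proof.* We may take $\sigma=1$ and $V\neq\emptyset$.

**Localization.** Take the net given by Lemma 1, and let $a(x)$ be the net point nearest to $x$. Put $E_c\triangleq\{x:|a(x)-c|\le3\rho\}$.

Fix $c\in V$, a net point $a_0$ with $|a_0-c|\le\rho$, and a net point $a$ with $|a-c|>3\rho$. The distance from $c$ to the half-space $\{x:|x-a|\le|x-a_0|\}$ is

$$\frac{|a-c|^2-|a_0-c|^2}{2|a-a_0|}\ge\frac{|a-c|-|a_0-c|}2\ge\rho .$$

A union bound over $a$ gives $P_c(E_c)\ge1-6Qe^{-\rho^2/2}\ge1-\delta$.

**Passing to a Mixture.** Let $\tilde p_c\triangleq p_c\mathbb I_{E_c}$. For a probability vector $\mu$ on $V$ let $\tilde p_\mu\triangleq\sum_c\mu(c)\tilde p_c$. Put $W\triangleq12N/\delta$ and $\chi(t)\triangleq\min\{1,(t-1)_+\}$, and define

$$f(\mu,c)\triangleq\int\tilde p_c\;\chi\big(W\tilde p_\mu/p_c\big).$$

This is continuous in $\mu$. At any point where $w\ge p_c$ and $\tilde p_\mu\ge\delta w/(6N)$, the argument of $\chi$ is at least 2. Hence, for every $\mu$,

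$$\sum_c\mu(c)f(\mu,c)\ \ge\ \tfrac12-4\delta-\int\tilde p_\mu\,\mathbb I\Big\{\tilde p_\mu<\frac{\delta w}{6N}\Big\}\ \ge\ \tfrac12-5\delta. \tag{3}$$

Let $e_\mu(c)\triangleq(\frac12-5\delta-f(\mu,c))_+$. By Brouwer's theorem the map $\mu\mapsto(\mu+e_\mu)/(1+\sum_ce_\mu(c))$ has a fixed point $\mu$. If $e_\mu\neq0$, then $\mu$ is proportional to $e_\mu$. It is then supported where $f(\mu,c)<\frac12-5\delta$, contradicting (3). So $f(\mu,c)\ge\frac12-5\delta$ for every $c\in V$.

Fix $c\in V$ and define

$$\Psi(y)\triangleq\ln\sum_{c':\,|c'-c|\le6\rho}W\mu(c')\exp\Big(\langle c'-c,y\rangle-\tfrac12|c'-c|^2\Big).$$

On $E_c$, the function $\tilde p_{c'}$ vanishes unless $|c'-c|\le6\rho$. The bound on $f(\mu,c)$ therefore shows that the sum is not identically zero and that, for a standard normal vector $Z$,

$$\mathbb P\{\Psi(Z)\ge0\}\ge\tfrac12-5\delta .$$

The function $\Psi$ is convex and $6\rho$-Lipschitz. By (1), $\Psi(0)\le\ln W\le\rho^2/8$.

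**Restoring the Probability.** By the Gaussian isoperimetric inequality [14], if $\mathbb P\{Z\in S\}\ge\mathbb P\{Z_1\le-t\}$, then $\mathbb P\{\operatorname{dist}(Z,S)\le t\}\ge\frac12$. For $t=1/(6\rho)$ we have $\mathbb P\{Z_1\le-t\}\le\frac12-\frac t3\le\frac12-5\delta$. Taking $S=\{\Psi\ge0\}$ gives

$$\mathbb P\{\Psi(Z)\ge-1\}\ge\tfrac12 .$$

**Changing the Scale.** Let $p'_c$ denote the densities at scale $1/(1+\gamma)$, and put $q\triangleq\sum_{c'}\mu(c')p'_{c'}$. The point $x=c+Z/(1+\gamma)$ has density $p'_c$. Using convexity in the second step,

$$\ln\frac{Wq(x)}{p_c'(x)}\ \ge\ \Psi((1+\gamma)Z)-18\big((1+\gamma)^2-1\big)\rho^2\ \ge\ (1+\gamma)\Psi(Z)-\gamma\Psi(0)-54\gamma\rho^2 .$$

The right side is at least $-2$ when $\Psi(Z)\ge-1$. Since $e^2W\le Q$, the density $q$ covers $V$. □

### 3.2 Bounds Under Assumptions 1 and 2

**The Race.** Give each of the $k$ listed points its own infinite sequence of independent payoffs, and put

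$$\Xi\triangleq\max_x\,\sup_{t\ge1}\big(|\hat b_t(x)-b(x)|-A/t\big)_+ .$$

If $S_t$ is a sum of $t$ noise terms, then $\exp(\pm2yS_t-2y^2t)$ is a supermartingale. The maximal inequality gives

$$\mathbb P\{\Xi>y\}\le2k\,e^{-2Ay}\qquad(y>0). \tag{4}$$

**Lemma 3.** *Let $g$ be the smallest gap among the listed points. Then:*

*(a) The new leader has gap at most $g+2\Xi+2\eta$.*

*(b) The gaps of all plays in the race sum to at most $k\big[1+4\lambda/\eta+(\lambda/\eta^2)(g+2G+2\Xi)\big]$.*

*(c) If $\Xi\le\eta$, then $b(x)-\eta\le\bar b(x)\le\max\{b(x),b^*-2G\}+3\eta$ for all listed $x$.*

*Proof.* Every upper value $\hat b_t(x)+A/t$ lies in $[b(x)-\Xi,\ b(x)+\Xi+2A/t]$. Every lower value $\hat b_t(x)-A/t$ lies in $[b(x)-\Xi-2A/t,\ b(x)+\Xi]$.

The best listed point is either played in pass $t$, or was deactivated earlier, in which case $\ell_t$ exceeds its upper value. In both cases

$$\ell_t\ge b^*-g-\Xi-2A/t .$$

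In the last pass $A/t\le\eta$, and the leader has mean at least $\ell_t-\Xi$. This proves (a).

A point played $t+1\geq2$ times was active after pass $t$, so its gap is at most $g+2G+2\Xi+4A/t$. Multiply this by $t\le\lambda/\eta^2$ and add 1 for the remaining play. This proves (b).

The lower bound in (c) is immediate. A point that is never deactivated has $\bar b(x)\le b(x)+3\eta$. A deactivated point has $\bar b(x)<\ell_t-2G\le b^*+\eta-2G$. □

Let $\Xi_j$ and $g_j$ refer to round $j$. By (4) and the choice of $\lambda_j$, conditionally on everything that precedes the race,

$$\mathbb P\{\Xi_j>\eta_j\}\le\pi_j/2,\qquad \mathbb E(\Xi_j-\eta_j)_+\le\pi_j\eta_j. \tag{5}$$

**Volumes.** Let $\varphi(x)\triangleq\Delta(x)^{1/\alpha}$ on $\mathcal X$, and $\varphi(x)\triangleq\operatorname{dist}(x,\Gamma)>1$ outside $\mathcal X$.

For $s\ge1$, contraction towards $c\in\Gamma$ by the factor $1/s$ maps the Voronoi cell of $c$ into itself. This gives Kneser's inequality

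$$\operatorname{vol}\{\operatorname{dist}(\cdot,\Gamma)\le s\}\le s^d\operatorname{vol}\{\operatorname{dist}(\cdot,\Gamma)\le1\}\le Kvs^d .$$

Combining it with Assumption 2 and the definition of $N$,

$$\operatorname{vol}\{\varphi\le s\}\le2Nvs^d\qquad\text{for all }s\ge\sqrt d\,\varepsilon^{1/\alpha}=s_0^-. \tag{6}$$

We will use the following consequence of the layer-cake formula. If $h\ge0$ and $\operatorname{vol}\{h\le s\}\le Mvs^d$ for all $s>0$, then

$$(2\pi\sigma^2)^{-d/2}\int e^{-h^2/(2\sigma^2)}\le M. \tag{7}$$

In particular the first round is well defined. At scale $\sigma_J\ge1$, the function $\max_{c\in\Gamma}p_c$ has integral at most $K$ outside $\mathcal X$ by (7), and at most $(2\pi)^{-d/2}Kv\le K$ on $\mathcal X$. Since $2K\le Q$, its normalization covers $\Gamma$.

**One Round.** Fix a round $j$, condition on the past, and drop the index $j$ where this is unambiguous. For $c\in V_j$ define the set of *witnesses* against $c$,

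$$B_c\triangleq\big\{x:\ Qq(x)\ge p_c(x),\ \ s^-\le|x-c|\le s^+,\ \ \varphi(x)^2>|x-c|^2+2\sigma^2\big\}.$$

The last inequality fails outside $\mathcal X$, so $B_c\subset\mathcal X$. Also let $B^*\triangleq\{x:Qq(x)\ge p_{c^*}(x),\ |x-c^*|\le s^+\}$.

After taking logarithms or squares, each of the four inequalities defining $B_c$ compares a function that does not depend on $c$ with an affine function of $x$. Each therefore defines a class of VC dimension at most $d+1$ [15]. So the sets $B_c$ and $B^*$ form a finite class of VC dimension $O(d)$.

We use the net theorem [16]: for a class of VC dimension $D\geq1$ and $p,\pi\le\frac12$, a sample of $O\big((D\ln\frac1p+\ln\frac1\pi)/p\big)$ independent points meets every member of probability at least $p$, except with probability $\pi$.

Say that round $j$ *succeeds* if $\Xi_j\le\eta_j$ and the sample meets each of the sets $B_c$, $B^*$ whose $q$-probability is at least $\delta/Q$. By the net theorem and (5), the conditional probability of failure is at most $\pi_j$.

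**Lemma 4.** *If $c^*\in V_j$ and round $j$ succeeds, then $g_j\le2G_j$ and $c^*\in V_{j-1}$.*

*Proof.* Markov's inequality gives $P_c\{|x-c|>s^+\}\le\delta$. The Chernoff bound for the $\chi^2$ distribution gives $P_c\{|x-c|<s^-\}\le(\delta\sqrt e/2)^d\le\delta$.

The set $B^*$ has $q$-probability at least $(\frac12-\delta)/Q$, so it contains a sample point. If that point lies in $\mathcal X$, its gap is at most $G+\eta\le2G$ by (2). Otherwise $s^+>1$, and every gap is at most $1\le G$. This proves the first claim.

Let $V'\triangleq\{c\in V_j:U(c)\ge b^*-2\eta\}$. By (2) and Lemma 3(c), $c^*\in V'$. The superlevel sets of $U$ are nested, so it suffices to show that $V'$ can be covered at scale $\sigma_{j-1}$.

For $s\in[s^-,s^+]$,

$$(s^2+2\sigma^2)^{\alpha/2}-s^\alpha\ \ge\ (s^-)^\alpha\big((1+2\delta/d)^{\alpha/2}-1\big)\ \ge\ (s^-)^\alpha\frac{\alpha\delta}{2d}\ \ge\ 8\eta .$$

A point $x\in B_c$ thus has $b(x)+|x-c|^\alpha\le b^*-8\eta$ and $|x-c|^\alpha\le G$. If such a point is sampled, Lemma 3(c) and $G\ge8\eta$ give $U(c)\le b^*-5\eta$.

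Hence for $c\in V'$ the sample misses $B_c$. Since the round succeeds, $P_c(B_c)\le Q\int_{B_c}q\le\delta$. As $q$ covers $V_j$, it follows that with $P_c$-probability at least $\frac12-3\delta$,

$$s^-\le|x-c|\le s^+\quad\text{and}\quad\varphi(x)^2\le|x-c|^2+2\sigma^2. \tag{8}$$

Now define

$$w(x)\triangleq(2\pi\sigma^2)^{-d/2}\exp\Big(1-\frac{\max\{\varphi(x),s^-\}^2}{2\sigma^2}\Big).$$

Then (8) implies $w(x)\ge p_c(x)$. By (6) and (7), $\int w\le2eN\le6N$. Lemma 2 completes the proof. □

The function $w$ depends on the unknown $b$. It is used only to prove that a covering density exists, and the learner can find one from the candidate set alone.

**Summing Over the Rounds.** We write $f\lesssim g$ if $f\le C\Lambda^Cg$ for a constant $C$ that depends only on $\alpha$.

**Lemma 5.** *Under Assumptions 1 and 2, GEC with parameter $\varepsilon\le d^{-\alpha/2}$ satisfies*

$$\mathbb E[R_T]\lesssim T\varepsilon+\frac{d^{3-\alpha/2}N}{\varepsilon}+\sqrt{NT}.$$

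*Proof.* Gaps are non-negative, so we may let all rounds finish and then run MOSS for $T$ further trials. Put $y\triangleq d^{\alpha/2}\varepsilon\le1$. The definitions give

$$y\theta_j^\alpha\le G_j\lesssim y\theta_j^\alpha,\qquad G_j/d\lesssim\eta_j\le G_j,\qquad m_j\lesssim Nd(1+\ln\theta_j),\qquad\lambda_j\lesssim1+\ln\theta_j .$$

Also $\sum_j\theta_j^{-a}(1+\ln\theta_j)^2\lesssim1$ for $a\in\{1,\alpha\}$, because $1/\gamma\lesssim1$.

Let $F$ be the index of the first round that fails, with $F=0$ if none does. Let $g_0$ be the gap of the final leader. By Lemma 4, $g_j\le2G_j$ for $j>F$. By Lemma 3(a), we always have $g_{k-1}\le g_k+2\Xi_k+2\eta_k$. So on $\{F=i\}$, with $1\le i<J$, every $j\le i$ satisfies

$$g_j\le2G_{i+1}+2\sum_{k=1}^{i+1}(\Xi_k+\eta_k).$$

We have $\mathbb E[\Xi_k;F=i]\le2\pi_i\eta_k$ for each $k\le i+1$. For $k=i+1$ this holds because that round succeeded. For $k\le i$ it follows from (5).

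Hence $\mathbb E[g_j;F=i]\lesssim\pi_iG_i$ for $j\le i$. The same holds for $i=J$, since $g_j\le1\le G_J$. As $\sum_i\pi_iG_i\lesssim\varepsilon\sum_i\theta_i^{-1}\lesssim\varepsilon$, we obtain

$$\mathbb E[g_j]\lesssim G_j\quad(j\ge1),\qquad\mathbb E[g_0;F\ge1]\lesssim\varepsilon. \tag{9}$$

By Lemma 3(b), (5) and (9), the expected regret of all rounds is

$$\lesssim\ \sum_{j=1}^Jm_j\Big(1+\frac{\lambda_jG_j}{\eta_j^2}\Big)\ \lesssim\ Nd\Big(1+\ln\frac1\varepsilon\Big)^2+\frac{Nd^3}{y}\ \lesssim\ \frac{Nd^3}y=\frac{d^{3-\alpha/2}N}\varepsilon .$$

Here we used $\theta_J\le2\varepsilon^{-1/\alpha}$ and $\ln(1/\varepsilon)\le\ln(1/y)+\alpha\Lambda/2$.

By Lemma 1, the last stage has $k\le6Q+1\lesssim N$ arms. For 1-sub-Gaussian arms with means in $[0,1]$, MOSS has expected regret at most $39\sqrt{kT}+k$ against its best arm [17, Theorem 9.1]. If $F=0$, then $c^*\in V_0$, and by (2) some arm has gap at most $(\rho\sigma_0)^\alpha+\eta_0\lesssim\varepsilon$. If $F\ge1$, we use the leader and (9). The last stage thus contributes $\lesssim T\varepsilon+\sqrt{NT}+N$. □

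## 4 Choice of the Parameter

### 4.1 Results Under the Global Assumptions

For $D\ge1$ define

$$\varepsilon_T(D)\triangleq\Big(\frac{DK\,d^{-\alpha z/2}}T\Big)^{\frac1{2+z}} .$$

For $z=0$ we have $T\varepsilon_T(D)=\sqrt{DKT}$. For $d=1$ the exponent of $T$ in $T\varepsilon_T(D)$ is $\frac{1+\alpha-\alpha\beta}{1+2\alpha-\alpha\beta}$, as in [1].

**Theorem 1.** *Let $D^+\triangleq\max\{1,d^{3-\alpha/2}\}$ and $T\ge Kd^{3+\alpha}$. Under Assumptions 1 and 2, GEC with parameter $\varepsilon_T(D^+)$ achieves*

$$\mathbb E[R_T]\le C\Lambda^C\;T\varepsilon_T(D^+),$$

*where $C$ depends only on $\alpha$. Here $\Lambda\le\ln(3dT)$, and $\Lambda=\ln(3dK)$ if $z=0$.*

*Proof.* With $\varepsilon=\varepsilon_T(D^+)$ we have $(d^{\alpha/2}\varepsilon)^{2+z}=d^\alpha D^+K/T\le1$, so the parameter is admissible. Moreover $T\varepsilon^2=D^+N$. This gives $N\le T$ and shows that each term in Lemma 5 is at most $T\varepsilon$. □

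### 4.2 Results Under the Local Assumption

For $z=0$ the bound contains no logarithm of $T$. It therefore remains meaningful as $T\to\infty$ with $d$ fixed, and in this limit local conditions suffice.

**Corollary 1.** *There is an algorithm, depending only on $\mathcal X,\alpha,K$ and $T$, such that every problem satisfying Assumption 3 has*

$$\limsup_{T\to\infty}\frac{\mathbb E[R_T]}{\sqrt T}\le C\,(\ln3dK)^C\sqrt{D^+K},$$

*where $C$ depends only on $\alpha$.*

*Proof.* Run GEC with $\varepsilon=\sqrt{D^+K/T}$ and three changes.

- Let $J$ be the least positive index with $\sigma_J\ge1/\ln T$.
- Let $\Gamma$ be a fine net of $\{c:B(c,s_J^+)\subset\mathcal X\}$.
- In round $J$, sample from the normalization of $\max_{c\in\Gamma}p_c$. In the definitions of $m_J$ and of that round's sets $B_c$ and $B^*$, replace $Q$ by $Q'\triangleq\max\{Q,\int\max_cp_c\}=O((\ln T)^d)$.

For large $T$, the set from which $\Gamma$ is chosen contains $x^*$, and (2) holds in a fixed neighborhood of $x^*$. Since $s_J^+\to0$, this neighborhood contains all the points at which (2) is used.

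Every point satisfying (8) now lies in $\mathcal X$ and has $\varphi^2\le(s^+_J)^2+2\sigma_J^2$. Set $w=0$ at all other points. The estimate $\int w\le6N$ then uses the volume bound only at levels tending to zero. So Lemma 4 holds for large $T$.

The length of round $J$ is polylogarithmic in $T$. Its failure costs $O(T\pi_J)=O\big(T\varepsilon^{1+1/\alpha}(\ln T)^{\alpha+1}\big)=o(\sqrt T)$. The rest of the proof of Lemma 5 is unchanged. □

## 5 Lower Bounds on the Regret

We now show that the costs of dimension and of volume multiply. We build many peaks, each with a center that is uncertain in all $d$ coordinates, as in the hypercube construction of [7]. All peaks but one have their tips cut off. To check for a tip, the learner must first locate the center of that peak, and this work cannot be shared between peaks. Unlike in [1], the hard function depends on $T$.

**Theorem 2.** *For every $\alpha>0$ there are $c,K_0>0$ such that the following holds. Let $0<\beta\le d/\alpha$, $K\ge K_0$, and $D^-\triangleq\min\{d^2,\max\{1,d^{4-\alpha}\}\}$. Let $T\ge3$ be large enough that*

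$$K\,\varepsilon_T(D^-)^\beta\le(26d)^{-d}. \tag{10}$$

*Then for every algorithm on $\mathcal X=B(0,1+1/d)$ there is a problem with standard normal noise that satisfies Assumptions 1 and 2 and has*

$$\mathbb E[R_T]\ge c\,(\ln T)^{-\frac{\alpha z}{4+2z}}\;T\varepsilon_T(D^-).$$

*Proof.* Write $D=D^-$. Constants denoted by $C$ depend only on $\alpha$ and may change from line to line. For a small $c_1\le16^{-\alpha}$, to be fixed below, put

$$\varepsilon\triangleq c_1(\ln T)^{-\frac{\alpha z}{4+2z}}\varepsilon_T(D),\qquad r\triangleq\varepsilon^{1/\alpha},\qquad r_1\triangleq16r\sqrt{d\ln T},$$

$$n\triangleq\min\big\{T-1,\ \max\{1,\lfloor r_1^{-\alpha z}\rfloor\}\big\},\qquad k\triangleq\lfloor K/9\rfloor,\qquad M\triangleq kn .$$

If $n<T-1$, then $M\ge Kr_1^{-\alpha z}/36$, and hence $T\varepsilon^2/(DM)\le36\cdot16^{\alpha z}c_1^{2+z}\le36c_1^2$. If $n=T-1$, this ratio is at most $2/k$. Therefore

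$$\kappa\triangleq\max\Big\{\frac{T\varepsilon^2}{DM},\ \frac1M\Big\}$$

can be made smaller than any prescribed constant by the choice of $c_1$ and $K_0$.

**Placing the Peaks.** By comparing volumes, a ball of radius $hn^{1/d}$ contains $n$ points at mutual distance at least $h$. Take such a cluster with $h=6r$. Then take $k$ translates of it, whose centers are at least $18rn^{1/d}$ apart and lie in $B(0,18rM^{1/d})$. This gives points $a_1,\dots,a_M$ at mutual distance at least $6r$.

Let $u_1,\dots,u_M$ be independent and uniform on $\{\pm2r/\sqrt d\}^d$, and define the centers $y_i\triangleq a_i+u_i$. Since $Mr^d\le K\varepsilon^\beta$, condition (10) gives $|y_i|\le26rM^{1/d}\le1/d$.

We need a volume estimate for one cluster. If $x_1,\dots,x_n$ lie in a ball of radius $\varrho\triangleq8rn^{1/d}$, then

$$\operatorname{vol}\bigcup_iB(x_i,s)\le3v\max\{s^d,s^{\alpha\beta}\}\qquad(s>0). \tag{11}$$

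To prove this, center that ball at the origin. For a unit vector $e$ let $h(e)\triangleq\max_i\langle x_i,e\rangle_+$. In direction $e$ the union extends at most to distance $s+h(e)$. So its volume is at most $vs^d\,\mathbb E\exp(dh(e)/s)$, with $e$ uniform on the sphere.

We have $\mathbb E\exp\langle x,e\rangle\le\exp(|x|^2/2d)$. For $\lambda=\sqrt{d\ln T}/\varrho$ this gives $\mathbb E\exp(\lambda h(e))\le(n+1)\sqrt T\le T^{3/2}$. If $s\ge s_0\triangleq n^{1/d}r_1$, then $d/(s\lambda)\le1/(2\ln T)$, and Jensen's inequality bounds the volume by $e^{3/4}vs^d\le3vs^d$.

If $s<s_0$, the volume is at most

$$\min\{nvs^d,\ 3vs_0^d\}\le3nvs^d\min\{1,(r_1/s)^d\}\le3nr_1^{\alpha z}\,vs^{\alpha\beta}.$$

Either $nr_1^{\alpha z}\le1$, or $n=1$ and (11) is trivial. This proves (11).

**The Payoff Functions.** Let $\omega(x)\triangleq\min_i|x-a_i|$ and $\omega_u(x)\triangleq\min_i|x-y_i|$. Write $[t]$ for $t$ clipped to the interval $[r,1]$. Define

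$$\psi\triangleq[\omega],\qquad\phi_u\triangleq\big[\min\{\omega_u,\ \max\{2dr,\ \omega-2r\}\}\big],$$

$$b_u(x)\triangleq1-\phi_u(x)^\alpha,\qquad b_{u,i}(x)\triangleq1-\min\{\phi_u(x),|x-y_i|\}^\alpha .$$

The second term in the minimum defining $\phi_u$ hides $u$ far from the peaks. Since $|\omega_u-\omega|\le2r$, we have $|\phi_u-\psi|\le2r$, and so

$$\psi/3\le\phi_u\le3\psi. \tag{12}$$

The functions $b_{u,i}$ and $b_u$ differ only on the *tip* $\{x:|x-y_i|<r\}$, and there by at most $\varepsilon$. The function $b_u$ serves only as a reference.

Each $b_{u,i}$ satisfies Assumption 1 with $x^*=y_i$. To check Assumption 2, let $s<1$. The set of points with gap at most $s^\alpha$ lies in $\{\omega_u\le s\}$ if $s<2dr$, and in $\{\omega\le(1+1/d)s\}$ otherwise. By (11), its volume is at most $3ekvs^{\alpha\beta}\le Kvs^{\alpha\beta}$. For $s=1$ we use $\operatorname{vol}\mathcal X\le ev$.

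**Bounding the Information.** Run the algorithm on $b_u$ with random $u$. Let $\tau$ be the first time at which $\sum_{t\le\tau}\psi(X_t)^\alpha\ge T\varepsilon$. Since $\psi^\alpha\ge\varepsilon$, we have $\tau\le T$. Let $H$ be the history up to and including $X_\tau$, but without $Y_\tau$. We claim that, for $\alpha\le4$,

$$I(u;H)\le C\kappa Md. \tag{13}$$

Index the $Md$ independent signs of $u$ by $l$. Write $u_{(l)}$ for sign $l$, $u_{(-l)}$ for the others, and $u^l$ for $u$ with sign $l$ flipped. By independence,

$$I(u;H)\le\sum_lI(u_{(l)};H\mid u_{(-l)}).$$

Given $u_{(-l)}$, the past and $X_t$, the mean of $Y_t$ takes two values. Let $g$ be their difference and $p$ the conditional probability of the larger one. Then $Y_t$ carries information at most $p(1-p)g^2/2\le pg^2/2$ about $u_{(l)}$. The chain rule gives

$$I(u;H)\le\frac12\,\mathbb E\sum_{t<\tau}S_u(X_t),\qquad S_u(x)\triangleq\sum_l\big(\phi_{u^l}(x)^\alpha-\phi_u(x)^\alpha\big)_+^2 .$$

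Fix $x$ and a nearest center $y_i$. Only a flip within $u_i$ can increase $\phi_u(x)$. If one does, then $\omega_u(x)<\min\{1,2dr\}$, so that

$$\phi\triangleq\phi_u(x)=\max\{r,|x-y_i|\}\in[r,2dr].$$

Flipping coordinate $j$ of $u_i$ changes $|x-y_i|^2$ by $4u_{ij}(x-a_i)_j$. The squares of these changes sum to $64(r^2/d)|x-a_i|^2\le576\,r^2\phi^2/d$. By (12), $\phi_{u^l}(x)\le9\phi$. The mean value theorem for $t\mapsto t^{\alpha/2}$ now gives

$$S_u(x)\le C\,\frac{r^2}d\,\phi^{2\alpha-2}\le C\,\varepsilon\,d^{(\alpha-2)_+-1}\,\psi(x)^\alpha=C\,\frac{\varepsilon d}D\,\psi(x)^\alpha .$$

Since $\sum_{t<\tau}\psi(X_t)^\alpha<T\varepsilon$, this proves (13).

**Most Tips Are Rarely Visited.** Put

$$n_0\triangleq\Big\lfloor\min\Big\{\frac1{8\varepsilon^2},\ \frac T{2\cdot3^\alpha}\Big\}\Big\rfloor,\qquad\text{so that}\qquad\frac T{n_0+1}\le C\kappa DM .$$

Let $E_i$ be the event that tip $i$ is played more than $n_0$ times up to time $\tau$. We claim that

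$$\sum_i\mathbb P(E_i)\le C\kappa M. \tag{14}$$

If $\alpha\ge4$, then $D=1$. The tips are disjoint, so at most $T/(n_0+1)$ of the events occur, and (14) follows.

Now let $\alpha<4$. Let $T_i$ be the number of plays up to time $\tau$ at distance less than $3r$ from $a_i$. Then $\sum_iT_i\le T$. A fixed point $x$ can lie in tip $i$ only if $|x-a_i|<3r$ and $u_i$ has a component greater than $\sqrt3\,r$ in the direction of $x-a_i$. By Hoeffding's inequality, the latter has probability at most $e^{-3d/8}$.

Thus, under the product of the laws of $u_i$ and $H$, the event $E_i$ has probability at most $e^{-3d/8}\,\mathbb E[T_i]/(n_0+1)$. The Donsker–Varadhan inequality, applied to $\frac d8\mathbb I_{E_i}$, yields

$$\frac d8\,\mathbb P(E_i)\le I(u_i;H)+e^{-d/4}\,\frac{\mathbb E[T_i]}{n_0+1}.$$

By independence, $\sum_iI(u_i;H)\le I(u;H)$. Summing over $i$ and using (13), $D\le d^2$ and $de^{-d/4}\le2$ proves (14).

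**Adding a Tip.** Fix $c_1$ and $K_0$ so that $C\kappa\le1/4$ in (14). Then there are fixed $u$ and $i$ such that $E_i$ has probability at most $1/4$ under $b_u$.

The event $E_i$ is decided once the algorithm selects either $X_\tau$ or its $(n_0+1)$-st point in tip $i$. By then it has observed at most $n_0$ payoffs from that tip. The Kullback–Leibler divergence between the laws of this stopped history under $b_u$ and $b_{u,i}$ is therefore at most $n_0\varepsilon^2/2\le1/16$. By Pinsker's inequality, $E_i$ has probability at most $1/2$ under $b_{u,i}$.

Outside $E_i$, (12) shows that the gaps under $b_{u,i}$ satisfy

$$\sum_{t\le\tau}\Delta(X_t)\ge3^{-\alpha}T\varepsilon-n_0\varepsilon\ge\tfrac12\,3^{-\alpha}T\varepsilon .$$

Hence $\mathbb E[R_T]\ge3^{-\alpha}T\varepsilon/4$. □

We have $D^+=D^-$ for $\alpha=2$ and for $\alpha\ge6$, and $D^+\le dD^-$ for every $\alpha$. Theorems 1 and 2 therefore give the following.

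**Corollary 2.** *Let $K\ge K_0(\alpha)$, and let $T\ge\max\{3,Kd^{3+\alpha}\}$ satisfy (10). Up to a factor $C(\ln3dT)^C$, with $C$ depending only on $\alpha$, the minimax regret under Assumptions 1 and 2 is*

$$\big(d^{2-z}K\,T^{1+z}\big)^{\frac1{2+z}}\quad\text{if }\alpha=2,\qquad\qquad\big(d^{-\alpha z/2}K\,T^{1+z}\big)^{\frac1{2+z}}\quad\text{if }\alpha\ge6 .$$

*For $z=0$ these rates are $d\sqrt{KT}$ and $\sqrt{KT}$, the factor improves to $C(\ln3dK)^C$, and the conditions on $T$ hold whenever $T\ge Kd^3(26\,dK^{1/d})^{2\alpha}$.*

## 6 Conclusions and Future Work

With an interior maximum and Euclidean distance, the two conditions of [1] control the dependence of the regret on the dimension as well as on the horizon. For $z=0$ and large $T$, the regret is exponential in $d$ exactly when the volume ratio is. If $K=a^d$ for a fixed $a>1$, the minimax coefficient of $\sqrt T$ is $a^{d/2}$ up to a polynomial in $d$, for every $\alpha$.

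We have not determined the exact power of $d$ for $\alpha<2$ or $2<\alpha<6$, where a gap of at most $\sqrt d$ remains. To locate a maximum within distance $r$, GEC samples at distance about $r\sqrt d$. The lower bound leaves open that sampling closer is cheaper for $\alpha<2$, and that sampling farther away is cheaper for $\alpha>2$.

GEC works with a candidate set of exponential size, and its sampling densities come from a fixed-point theorem. We do not know whether regret $\tilde O(d\sqrt{KT})$ can be attained in polynomial time. It would also be interesting to find the exact power of $d$ when the ball in Assumption 1 is replaced by an unknown ellipsoid.
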